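# Equivalence of Local and Global Clustering Schemes under Approximate Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gronau and Moran proved that, for a convex and commutative reduction formula, joining locally closest cluster-pairs yields the same hierarchies as joining globally closest ones. We extend their theorem to pairs which are locally closest only up to a factor $\alpha$. Under the same assumptions, the resulting hierarchy can be obtained by joining pairs which are globally closest up to an explicit factor. This factor is exactly optimal whenever the formula is a monotone homogeneous mean. For UPGMA on $n$ elements and fixed $\alpha>1$ it is $\Theta(n^{1-1/\alpha})$.

For commutative monotone homogeneous means, the hierarchy is also an *exact* output on a perturbed input. For UPGMA and $n\ge4$, the worst-case perturbation factor is exactly $\alpha(1+(\alpha-1)(n-2)/2)$.

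The relaxed scheme can be implemented with $4(n-1)$ approximate nearest-neighbor queries. For UPGMA, no deterministic algorithm which joins clusters irrevocably, and sees its input only through $O(n)$ such queries, achieves a factor $o(n^{1-1/\alpha})$.

**Key Words:** Hierarchical clustering, UPGMA, approximate nearest neighbors, input-output specification, backward error analysis

## 1 Introduction

Agglomerative clustering algorithms such as UPGMA are standard tools in computational biology and data analysis. They are specified by a global rule, which joins the two closest clusters, but they are usually implemented by a local one, which joins two clusters that are closest to each other. On large inputs, nearest neighbors are often found only approximately, and dissimilarities are almost always rounded. This paper determines how much of the equivalence between the two rules survives such errors.

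Table 1 describes both rules, each with a tolerance. For $\beta=1$ and $\alpha=1$ they are the *globally closest pair* (GCP) and *locally closest pair* (LCP) schemes of [6]. The $\beta$-GCP scheme is the usual specification of approximate agglomerative clustering [1, 4, 5].

---

**Input:** A symmetric nonnegative dissimilarity matrix $D$ over a set of $n\ge4$ elements.

**Initialization:** The current clusters are the $n$ singletons.

**Loop:** Until one cluster remains:

1. **Selection:** Choose two current clusters $A,B$ by one of these rules.
   - **$\beta$-GCP:** $D(A,B)\le\beta D(X,Y)$ for all current clusters $X\ne Y$.
   - **$\alpha$-LCP:** $D(A,B)\le\alpha\min\{D(A,C),D(B,C)\}$ for every other current cluster $C$.
2. **Joining:** Replace $A$ and $B$ by $A\cup B$. The *height* of this join is $D(A,B)$.
3. **Reduction:** Compute $D(A\cup B,C)$ for every other current cluster $C$.

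**Output:** The hierarchy of all clusters that were ever current.

---

Table 1: The two clustering schemes, with tolerances $\alpha,\beta\ge1$.

Step 3 uses a *reduction formula*. This is a function of $x=D(A,C)$, $y=D(B,C)$, $D(A,B)$ and the sizes $a=|A|$, $b=|B|$, $|C|$, which does not change when $A$ and $B$ exchange roles. The formula is *convex* if its value lies between $x$ and $y$. It is *commutative* if two consecutive joins, involving four distinct current clusters, give the same matrix in either order. We call it a *mean* if it is convex and has the form $f_{a,b}(x,y)$, where $f_{a,b}$ is nondecreasing in both arguments and $f_{a,b}(tx,ty)=tf_{a,b}(x,y)$ for $t>0$. The following are commutative means:

$$\textbf{UPGMA: }\frac{ax+by}{a+b},\qquad \textbf{WPGMA: }\frac{x+y}{2},$$

$$\textbf{Single linkage: }\min\{x,y\},\qquad \textbf{Complete linkage: }\max\{x,y\}.$$

The LCP scheme owes its popularity to the nearest-neighbor chain technique [3, 7, 9], which implements it in $O(n^2)$ time. Gronau and Moran [6, Theorem 3.3] proved that, for a convex and commutative formula, every LCP hierarchy is a GCP hierarchy of the same input. Müllner [8] gave a proof for reducible, order-independent formulae, including Ward's, and Sumengen et al. [10] treated parallel joining. These results all assume exact nearest neighbors.

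The closest work on the approximate case is by Dhulipala, Lee, Łącki and Mirrokni [5]. They obtain $\alpha$-GCP hierarchies from a rule which is stricter than $\alpha$-LCP and depends on the heights of earlier joins. They also give a four-element example in which $\alpha$-LCP loses a factor of $\alpha^2$. Their result does not bound the loss of $\alpha$-LCP itself, or say whether an algorithm that relies on approximate nearest neighbors can avoid this loss.

We answer both questions. Our first result extends the theorem of [6] to every $\alpha$ with no additional assumption: every $\alpha$-LCP hierarchy is a $\rho(\alpha,n)$-GCP hierarchy. Here $\rho(1,n)=1$, and $\rho(\alpha,n)$ is the best possible factor for every commutative mean.

Our second result restores *exact* equivalence by changing the input, in the spirit of Wilkinson's backward error analysis [11]. For a commutative mean, every $\alpha$-LCP hierarchy of $D$ is a GCP hierarchy of some matrix $D^*$ with $D\le D^*\le\kappa D$ entrywise. A version of this result allows rounding errors, which may destroy commutativity. We know of no earlier guarantee of this kind for these schemes, even for $\alpha$-GCP. Table 2 lists the worst-case factors over all dissimilarity matrices, metric or not.

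| Formula | Least factor $\rho$ | Least perturbation $\kappa$ |
|---|---|---|
| Complete linkage | $\alpha^2$ | $\alpha^2$ |
| UPGMA | $\alpha^2\prod_{j=3}^{n-2}\frac{j}{j-1+1/\alpha}$ | $\alpha\left(1+\frac{(\alpha-1)(n-2)}2\right)$ |
| WPGMA | $\alpha^2\left(\frac{2\alpha}{\alpha+1}\right)^{n-4}$ | between $\rho$ and $\alpha^{n-2}$ |
| Single linkage | $\alpha^{n-2}$ | $\alpha^{n-2}$ |

Table 2: Worst-case behavior of $\alpha$-LCP on $n\ge4$ elements.

Section 2 implements $\alpha$-LCP with approximate nearest neighbors. Sections 3 and 4 prove the two equivalence results. Section 5 gives a lower bound for deterministic algorithms restricted to approximate nearest-neighbor queries. Throughout, $\theta=1-1/\alpha$.

## 2 An Implementation Using Approximate Nearest Neighbors

An *$\alpha$-query* on a current cluster $X$ returns another current cluster $Y$, together with $D(X,Y)$, such that $D(X,Y)\le\alpha D(X,C)$ for all current $C\ne X$. We refer to the values $D(X,C)$ as the *row* of $X$. Under a convex formula, a lower bound on the row of $X$ stays valid when other clusters are joined. We use this fact repeatedly.

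The usual chain technique needs a repair in this setting, because an approximate answer may lead back into the middle of the chain. We keep a stack $C_1,\dots,C_l$ of distinct current clusters, some of them *marked*, and keys $k_1>\dots>k_{l-1}$. For each $i<l$, the row of $C_i$ is bounded below by $k_i/\alpha$, and $D(C_i,C_{i+1})=k_i$ unless $C_{i+1}$ is marked.

If the stack is empty, push any cluster. If its top is marked, pop and unmark it. Otherwise query $C_l$, obtain a cluster $Y$ at dissimilarity $d$, and apply the first case that fits:

1. If $l\ge2$ and $d\ge k_{l-1}$, join $C_{l-1}$ and $C_l$.
2. If $Y=C_j$ is on the stack, join $C_j$ and $C_l$, and mark $C_{j+1}$.
3. Otherwise set $k_l=d$ and push $Y$.

Joined clusters leave the stack, and the key of a cluster that returns to the top is discarded.

**Proposition 2.1.** *For every convex formula, this procedure performs an $\alpha$-LCP execution with at most $4(n-1)$ queries.*

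*Proof.* In case 1 the height is $k_{l-1}\le d$, and the two rows are bounded below by $k_{l-1}/\alpha$ and $d/\alpha$. In case 2 the height is $d<k_{l-1}\le k_j$, and the two rows are bounded below by $k_j/\alpha$ and $d/\alpha$. Both joins therefore obey the $\alpha$-LCP rule. In case 2 we also have $j<l-1$, so $C_{j+1}$ stays on the stack and its mark records the broken link. By convexity, all cases preserve the stack invariants.

Every pushed cluster leaves the stack either in a join or because it is marked. Each join removes two clusters and marks at most one, so there are at most $3(n-1)$ pushes. Each query causes a push or a join. $\square$

## 3 Approximate Equivalence of the LCP and GCP Schemes

Fix a convex formula and $\alpha\ge1$. For a cluster $X$ of an execution, let $H(X)$ be the largest height among the joins which built $X$, with $H(X)=0$ for singletons. In an $\alpha$-LCP execution, the row of $X$ may drift below $H(X)$. The following quantities measure the rate of this drift.

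**Definition 3.1** (Drift of a reduction formula). *Let $\lambda(a,b)$ be the infimum of $D(A\cup B,C)/t$ over all $t>0$ and all arguments of the formula with $|A|=a$, $|B|=b$, $D(A,C)\ge t$ and $D(B,C)\ge t/\alpha$. Put*

$$\mu(2)=1,\qquad \mu(m)=\min_{2\le a<m}\mu(a)\lambda(a,m-a),\qquad \rho(\alpha,n)=\frac{\alpha^2}{\mu(n-2)}.$$

Convexity gives $1/\alpha\le\lambda(a,b)\le1$. Hence $\mu$ is nonincreasing, $\mu(m)\ge\mu(m-1)/\alpha$, and $\alpha^2\le\rho(\alpha,n)\le\alpha^{n-2}$. For a mean, $\lambda(a,b)=f_{a,b}(1,1/\alpha)$.

**Lemma 3.2.** *In an $\alpha$-LCP execution with a convex formula, the row of every current non-singleton cluster $X$ is bounded below by $\mu(|X|)H(X)/\alpha$.*

*Proof.* It suffices to check the bound when $X=A\cup B$ is created, say at height $h$. If $H(X)=h$, then both rows are bounded below by $h/\alpha$, and convexity gives the claim.

Otherwise we may assume $H(X)=H(A)>h$, so $a\ge2$. Put $t=\mu(a)H(A)/\alpha$. By induction the row of $A$ is bounded below by $t$. In particular $h\ge t$, so the row of $B$ is bounded below by $t/\alpha$. Thus $D(X,C)\ge\lambda(a,b)t\ge\mu(a+b)H(X)/\alpha$. $\square$

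It remains to rearrange the joins so that a bound on individual rows becomes a bound on the whole matrix. We use the good merges of [5]. Lemma 3.4 below is Lemma 4 of [5], adapted from linkages defined on sets to commutative formulae. We prove it by exchanging adjacent joins, as in [6, 8].

**Definition 3.3** (Good join [5]). *A join of $A$ and $B$ is $\beta$-good if, just before it, the rows of $A$ and $B$ (including the entry $D(A,B)$) are bounded below by $H(A\cup B)/\beta$.*

**Lemma 3.4.** *For a convex and commutative formula, an execution whose joins are all $\beta$-good can be reordered into a $\beta$-GCP execution with the same hierarchy and heights.*

*Proof.* Suppose that the join of $A,B$ is followed immediately by that of $A',B'$, and $H(A'\cup B')<H(A\cup B)$. Then neither $A'$ nor $B'$ is $A\cup B$. By commutativity we may exchange the two joins without changing any height or any later matrix.

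The join of $A,B$ stays good by convexity. The new entries in the rows of $A',B'$ are their dissimilarities to $A$ and $B$. These are at least $H(A\cup B)/\beta$, so that join stays good too. After finitely many exchanges, the clusters $V_1,\dots,V_{n-1}$ are created in nondecreasing order of $H$.

Let $X,Y$ be current just before step $i$, and let $j\ge i$ be the first step that involves one of them. Since step $j$ is good, $\beta D(X,Y)\ge H(V_j)\ge H(V_i)$. The last quantity is at least the height of step $i$. $\square$

**Discussion:** An example in [6] shows that convexity alone does not give exact equivalence. In fact it does not give equivalence up to any constant factor. Consider any mean $f$ which is independent of cluster sizes and fails to commute on some positive matrix. Transposing if necessary, there are positive numbers $m_{ij}$ with

$$P=f\big(f(m_{00},m_{10}),f(m_{01},m_{11})\big)>Q=f\big(f(m_{00},m_{01}),f(m_{10},m_{11})\big).$$

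We amplify this gap by a tensor power. Let $R=(P/Q)^k$, and take two copies $U,W$ of $\{0,1\}^k$ and one more element $z$. Two strings whose last differing coordinate is $i$ have dissimilarity $R^{2i-1}$ within $U$, and $R^{2i}$ within $W$. For $u\in U$ and $w\in W$ put $D(u,w)=T\prod_i m_{u_iw_i}$, with $T$ so large that all these values are at least $R^{2k+1}$. The element $z$ has dissimilarity $TQ^k$ to all others.

If $\beta<R$, a $\beta$-GCP execution must perform all joins of height $R$, then all of height $R^2$, and so on. By homogeneity it reaches the clusters $U,W,\{z\}$ with $D(U,W)=TP^k=R\cdot D(U,\{z\})$, so it cannot join $U$ and $W$. An exact LCP execution may treat each coordinate first in $W$ and then in $U$. It obtains $D(U,W)=TQ^k$ and may join them. Since $n=2^{k+1}+1$, every such formula loses a positive power of $n$, already for $\alpha=1$.

With commutativity, the loss is governed by the drift.

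**Theorem 3.5.** *Let $\alpha\ge1$, $n\ge4$, and let the formula be convex and commutative.*

*(a) Every $\alpha$-LCP execution on $n$ elements can be reordered into a $\rho(\alpha,n)$-GCP execution with the same hierarchy and heights.*

*(b) If the formula is a mean, then some $\alpha$-LCP hierarchy on $n$ elements is not a $\beta$-GCP hierarchy of the same input for any $\beta<\rho(\alpha,n)$.*

*Proof.* Write $\rho=\rho(\alpha,n)$.

(a) Consider a join of $A,B$ at height $h$. If it is not the last join, then $a,b\le n-2$, and Lemma 3.2 gives

$$H(A\cup B)=\max\{h,H(A),H(B)\}\le\frac{\alpha h}{\mu(n-2)}=\rho\,\frac h\alpha .$$

Both rows are bounded below by $h/\alpha$, so the join is $\rho$-good. For the last join, the only entry is $h$, and $H(A\cup B)\le\alpha h/\mu(n-1)\le\rho h$. Now apply Lemma 3.4.

(b) Choose $2=s_0<\dots<s_k=n-2$ such that the numbers $\lambda_i=\lambda(s_{i-1},s_i-s_{i-1})$ have product $\mu(n-2)$. Put $\ell_0=1/\alpha$ and $\ell_i=\lambda_i\ell_{i-1}$. Partition the elements into a pair $Q_0$, blocks $Q_i$ of size $s_i-s_{i-1}$ for $1\le i\le k$, and singletons $Q_{k+1},Q_{k+2}$. The dissimilarities are:

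- $1$ inside $Q_0$, and $0$ inside every other block;
- $\ell_0$ between $Q_0$ and every other block;
- $\ell_{i-1}/\alpha$ between $Q_i$ and $Q_j$, for $1\le i<j$.

Assemble the blocks, and then add $Q_1,Q_2,\dots$ to $Q_0$ in this order. By induction, the row of $Q_0\cup\dots\cup Q_i$ is constant and equal to $\ell_i$ for $i\le k$. Hence this is an $\alpha$-LCP execution.

In any execution with the same hierarchy, $Q_0$ is created at height $1$ while $Q_{k+1}$ and $Q_{k+2}$ are still current. Their dissimilarity is $\ell_k/\alpha=1/\rho$, so $\beta\ge\rho$. $\square$

For $\alpha=1$, part (a) is the theorem of [6]. For complete linkage, WPGMA and single linkage, $\lambda$ is constant and equals $1$, $(\alpha+1)/(2\alpha)$ and $1/\alpha$ respectively. This gives their values of $\rho$ in Table 2.

For UPGMA, $\lambda(a,b)=g(a/(a+b))$ with $g(x)=1-\theta+\theta x$. On $[0,1]$ we have

$$g(xy)-g(x)g(y)=\theta(1-\theta)(1-x)(1-y)\ge0.$$

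So the minimum defining $\mu$ is attained by adding one element at a time, and $\mu(m)=\prod_{j=3}^m(1-\theta/j)$. Bernoulli's inequality gives $(1+1/j)^\theta\le(1-\theta/j)^{-1}\le(1-1/j)^{-\theta}$, and therefore

$$\alpha^2\left(\frac{n-1}3\right)^{\theta}\le\rho(\alpha,n)\le\alpha^2\left(\frac{n-2}2\right)^{\theta}.\tag{1}$$

For example, when $0<\delta\le1$, queries of accuracy $\alpha=1+\delta/\ln n$ yield a $(1+O(\delta))$-GCP hierarchy for UPGMA.

## 4 Exact Equivalence on a Perturbed Input

In this section the formula is a commutative mean. We call $D^*$ a *$\kappa$-perturbation* of $D$ if $D\le D^*\le\kappa D$ entrywise.

Fix a sequence of joins. For an input $M$, write $M(X,Y)$ for the value that this sequence assigns to two clusters which are current together. By induction, $M(X,Y)$ is a nondecreasing, homogeneous function of the entries of $M$ in $X\times Y$, and depends on no other entries.

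To construct a perturbation, we follow the given joins and raise any dissimilarity that violates the LCP rule. Formally, start from $\hat D=D$. When $A,B$ are joined, put $\hat h=\hat D(A,B)$ and

$$\hat D(A\cup B,C)=f_{a,b}\big(\max\{\hat D(A,C),\hat h\},\ \max\{\hat D(B,C),\hat h\}\big).\tag{2}$$

The next lemma moves all these corrections into the input.

**Lemma 4.1.** *Let $\kappa\ge1$. Suppose that at every join, $\hat h\le\kappa\min\{D(A,C),D(B,C)\}$ for every other current cluster $C$. Then the hierarchy is a GCP hierarchy of a $\kappa$-perturbation of $D$.*

*Proof.* We maintain a $\kappa$-perturbation $M$ on which the joins made so far obey the LCP rule and produce the current values of $\hat D$. Initially $M=D$.

Let $A,B$ be the next pair. Suppose that $M(X,C)<\hat h$ for some $X\in\{A,B\}$ and some other cluster $C$. For $1\le t\le\kappa$, obtain $M_t$ from $M$ by replacing each entry $(i,j)\in X\times C$, and its symmetric entry, by $\min\{tM(i,j),\kappa D(i,j)\}$.

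For $t\le t'$ we have $M_t\le M_{t'}\le(t'/t)M_t$, so $M_t(X,C)$ is continuous in $t$. It runs from $M(X,C)<\hat h$ to $\kappa D(X,C)\ge\hat h$. Replace $M$ by an $M_t$ with $M_t(X,C)=\hat h$.

No other current dissimilarity changes. Earlier heights do not change either, since they depend only on entries inside current clusters. All other earlier values can only increase, so the earlier joins still obey the LCP rule. After all such pairs $X,C$ are treated, the join of $A,B$ obeys the LCP rule and its reduction gives (2).

We end with an LCP execution on $M$, and Theorem 3.5(a) with $\alpha=1$ completes the proof. $\square$

**Theorem 4.2.** *For a commutative mean and $n\ge4$, every $\alpha$-LCP hierarchy of $D$ is a GCP hierarchy of an $\alpha^{n-2}$-perturbation of $D$.*

*More generally, suppose that each reduction is computed only up to a multiplicative error in $[1/\gamma,\gamma]$, and that the $\alpha$-LCP rule is applied to the computed values. Then the hierarchy is a GCP hierarchy, under the exact formula, of an $\alpha^{n-2}\gamma^{2(n-3)}$-perturbation of $D$.*

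*Proof.* Let $\tilde D$ denote the computed values, and $D$ the exact values for the same joins. We claim that after $i$ joins, all current pairs satisfy

$$\tilde D\le\gamma^iD\qquad\text{and}\qquad\hat D\le(\alpha\gamma)^i\tilde D .$$

The first inequality follows by induction from monotonicity and homogeneity. For the second, the selection rule at the next join gives $\hat h\le\alpha(\alpha\gamma)^i\tilde D(X,C)$ for $X\in\{A,B\}$. Thus each argument in (2) is at most $\alpha(\alpha\gamma)^i$ times the corresponding computed value. The inexact reduction contributes one more factor $\gamma$, which proves the claim.

It follows that $\hat h\le\alpha^{i+1}\gamma^{2i}D(X,C)$. A third cluster $C$ exists only when $i\le n-3$, so Lemma 4.1 applies. $\square$

**Discussion:** The counterexample of [6] is UPGMA with each reduction rounded up to an integer. If all input entries are at least $N>0$, Theorem 4.2 applies with $\alpha=1$ and $\gamma=1+1/N$. Each LCP hierarchy of the rounded formula is thus an exact UPGMA hierarchy of a $(1+1/N)^{2(n-3)}$-perturbation.

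A GCP execution on a $\kappa$-perturbation of $D$ is a $\kappa$-GCP execution on $D$. By Theorem 3.5(b), the worst-case perturbation is therefore at least $\rho(\alpha,n)$. In particular, $\alpha^{n-2}$ is optimal for single linkage.

For complete linkage, induction on (2) gives $\hat D(X,Y)\le\max\{D(X,Y),H(X),H(Y)\}$, and hence $\hat h\le H(A\cup B)$. All joins are $\alpha^2$-good by the proof of Theorem 3.5, so Lemma 4.1 gives the optimal value $\kappa=\alpha^2$.

For UPGMA, the exponential bound of Theorem 4.2 can be replaced by one that is linear in $n$. The proof compares the accumulated corrections with a lower bound on the row of each cluster.

**Lemma 4.3.** *In an $\alpha$-LCP execution of UPGMA, every join of $A,B$ at height $h$ satisfies*

$$\hat h\le\Big(1+\frac{(\alpha-1)(a+b-1)}2\Big)h .$$

*Proof.* Put $\varepsilon=\alpha-1$, and let $L(X)=0$ for singletons. When $V=A\cup B$ of size $m=a+b$ is created at height $h$, put

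$$L_A=\max\{L(A),h/\alpha\},\qquad L_B=\max\{L(B),h/\alpha\},\qquad L(V)=\frac{aL_A+bL_B}{m}.$$

By induction, $L(X)$ is a lower bound on the row of $X$ under $D$. Just before the join, $L_A$ and $L_B$ are lower bounds on the rows of $A$ and $B$. Define

$$u(X)=\tfrac\varepsilon2L(X),\qquad E(X)=|X|\,u(X),\qquad G(X)=(|X|-2)\,u(X),$$

$$\Psi(X,Y)=\max\{E(X)+G(Y),\ G(X)+E(Y)\}.$$

The quantities $u,E,G$ are nonnegative and vanish on singletons. We prove by induction that all current clusters $X\ne Y$ satisfy:

**(I)** $\hat D(X,Y)\le D(X,Y)+\Psi(X,Y)$.

**(II)** If $|Y|=1$, then $\hat D(X,Y)\le L(X)+E(X)$ or $\hat D(X,Y)\le D(X,Y)+(|X|-1)u(X)$.

The lemma follows from (I). Indeed, $u(A),u(B)\le\varepsilon h/2$. So $\Psi(A,B)\le(m-2)\varepsilon h/2$ if $a,b\ge2$, and $\Psi(A,B)=E(A)\le(m-1)\varepsilon h/2$ if $b=1$. The case $a=1$ is symmetric.

Both statements hold initially. For the inductive step, only the new pairs $(V,C)$ need to be checked. Put $u_0=\varepsilon h/(2\alpha)$, $u_A=\max\{u(A),u_0\}$ and $u_B=\max\{u(B),u_0\}$. Then

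$$h=h/\alpha+2u_0,\qquad E(V)=au_A+bu_B.\tag{3}$$

Thus $E(V)\ge E(A)$. Since $G(X)=(1-2/|X|)E(X)$, also $G(V)\ge G(A)$, and hence $\Psi(V,C)\ge\Psi(A,C)$. The same holds for $B$. For $X\in\{A,B\}$ write $y_X=\max\{\hat D(X,C),\hat h\}$, so that $\hat D(V,C)=(ay_A+by_B)/m$.

*Case 1: $\hat h\le h/\alpha+E(V)$.* For $X\in\{A,B\}$ we have $\hat h\le L_X+E(V)\le D(X,C)+E(V)$. Therefore $y_X\le D(X,C)+\Psi(V,C)$, and averaging gives (I).

Let $|C|=1$. By (II), each $X\in\{A,B\}$ satisfies

$$y_X\le L_X+E(V)\qquad\text{or}\qquad |X|\big(y_X-D(X,C)\big)\le(|X|-1)E(V).$$

Either alternative implies $y_X-D(X,C)\le E(V)$. If the first holds for both $A$ and $B$, then $\hat D(V,C)\le L(V)+E(V)$. Otherwise $m(\hat D(V,C)-D(V,C))\le(m-1)E(V)$. As $E(V)=m\,u(V)$, this proves (II).

*Case 2: $\hat h>h/\alpha+E(V)$.* By (3), this means $\hat h-h>E(V)-2u_0$. That is impossible if $a=b=1$, where both sides are zero. It is also impossible if $a,b\ge2$, where (I) gives

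$$\hat h-h\le\max\{au_A+(b-2)u_B,\ (a-2)u_A+bu_B\}\le E(V)-2u_0 .$$

So we may assume $a\ge2$ and $b=1$, in which case $L_B=h/\alpha$ and $u_B=u_0$. The second alternative of (II) for $(A,B)$ would give $\hat h-h\le(a-1)u_A\le E(V)-2u_0$. Hence the first alternative holds. Using $L(A)\le h$, we obtain

$$\hat h\le L_A+E(A),\qquad \hat h\le L_B+E(A)+2u_0.\tag{4}$$

Moreover $E(V)\ge E(A)+u_0$, and $u_A\ge u_0$ gives

$$G(V)=\frac{(a-1)(au_A+u_0)}{a+1}\ge(a-2)u_A+u_0\ge G(A)+u_0 .$$

Thus $\Psi(V,C)\ge\Psi(A,C)+u_0$. Both $E(A)$ and $\Psi(B,C)=E(C)$ are at most $\Psi(A,C)$. So (I) and (4) imply

$$y_A\le D(A,C)+\Psi(A,C),\qquad y_B\le D(B,C)+\Psi(A,C)+2u_0 .$$

Averaging, and using $2u_0/m\le u_0$, gives (I).

Let $|C|=1$. By (4) and the induction hypothesis,

$$y_A\le L_A+E(A)\qquad\text{or}\qquad a\big(y_A-D(A,C)\big)\le(a-1)E(A),$$

$$y_B\le L_B+E(A)+2u_0\qquad\text{or}\qquad y_B\le D(B,C).$$

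If the first alternative holds in both lines, then $\hat D(V,C)\le L(V)+E(A)+2u_0/m\le L(V)+E(V)$. Otherwise

$$m\big(\hat D(V,C)-D(V,C)\big)\le aE(A)+2u_0\le a\big(E(A)+u_0\big)\le(m-1)E(V).$$

This proves (II). $\square$

**Theorem 4.4.** *Let $\alpha\ge1$ and $n\ge4$. Every $\alpha$-LCP hierarchy of UPGMA on an $n$-element input $D$ is a GCP hierarchy of a $\kappa$-perturbation of $D$, where*

$$\kappa=\alpha\Big(1+\frac{(\alpha-1)(n-2)}2\Big).$$

*No smaller $\kappa$ has this property.*

*Proof.* If a third cluster $C$ is present at a join, then $a+b\le n-1$ and $h\le\alpha\min\{D(A,C),D(B,C)\}$. The upper bound now follows from Lemmas 4.3 and 4.1.

For the lower bound, take elements $1,\dots,n$. Let all dissimilarities be $1/\alpha$, except that

$$D(j-1,j)=1+(j-2)\theta\quad(2\le j\le n-2),\qquad D(n-1,n)=1/\alpha^2 .$$

Create the clusters $X_j=\{1,\dots,j\}$ in order. The height of $X_j$ is $1$ for $2\le j\le n-2$, and $1/\alpha$ for $j=n-1$. Hence this is an $\alpha$-LCP execution.

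Suppose that a GCP execution on a $\kappa'$-perturbation $D^*$ has the same hierarchy. Its order of joins is forced. Let $h_j$ be its height for $X_j$, so $h_2\ge1$. For $3\le j\le n-2$ the GCP rule gives $D^*(X_{j-2},\{j\})\ge h_{j-1}$, and so

$$(j-1)h_j\ge(j-2)h_{j-1}+1+(j-2)\theta .$$

By induction $h_j\ge1+(j-2)\theta/2$. The GCP rule also gives

$$\kappa'/\alpha^2\ge D^*(n-1,n)\ge h_{n-2}\ge1+(n-4)\theta/2,$$

which is equivalent to $\kappa'\ge\kappa$. $\square$

If $D(n-1,n)$ is changed to $1/\alpha$, the execution above becomes $\alpha$-GCP, and the same calculation gives $\kappa'\ge\kappa/\alpha$. Every $\alpha$-GCP execution is $\alpha$-LCP. So Theorem 4.4 also determines the worst-case perturbation for standard approximate UPGMA, to within a factor of $\alpha$.

## 5 Optimality of the Nearest-Neighbor Chain

We now show that additional bookkeeping, such as that of [5], cannot remove the loss in Theorem 3.5 when few queries are available. A *query algorithm* is a deterministic algorithm which joins current clusters irrevocably, and learns about its input only through $\alpha$-queries. It has *ratio* $\beta$ on $n$ elements if it outputs a $\beta$-GCP hierarchy for every such input and every sequence of valid answers.

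**Theorem 5.1.** *Let the formula be UPGMA or WPGMA. Let $\alpha>1$, and let $n=3r(s+1)$ for integers $r\ge1$ and $s\ge4$. A query algorithm of ratio $\beta<\rho(\alpha,s)$ on $n$ elements makes at least $rn/3=n^2/(9(s+1))$ queries in the worst case.*

*Proof.* Put $R=\rho(\alpha,s)$. For both formulae, the $s$-element example of Theorem 3.5(b) can be chosen with all blocks other than $Q_0$ singletons. Call its elements $p_1,\dots,p_s$, in the order in which they are joined. Its dissimilarities lie in $[1/R,1]$, with $D(p_1,p_2)=1$ and $D(p_{s-1},p_s)=1/R$.

*The inputs.* Let $T_g=R^{2g}$ and $M=2^sRT_{3r}$. Partition the elements into groups $S_1,\dots,S_{3r}$, and label each group by $p_1,\dots,p_s,z$. Inside $S_g$, the $p_i$ carry the example scaled by $T_g$, and $z$ has dissimilarity $T_g$ to each of them. Every element of a later group has dissimilarity $RT_g$ to each $p_i\in S_g$, and dissimilarity $M$ to $z\in S_g$.

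A $\beta$-GCP execution must assemble $S_1,S_2,\dots$ one after another. To see this, assume that $S_1,\dots,S_{g-1}$ have been assembled in this way. Each of them has a row bounded below by $2^{-s}M\ge RT_g$, because $z$ has weight at least $2^{-s}$ in its group. While $S_g$ is incomplete, its parts have dissimilarities at most $T_g$, and all other pairs have dissimilarity at least $RT_g>\beta T_g$. So $S_g$ is assembled next. Its first join has height at most $\beta T_g/R<T_g$. Consequently:

$(*)$ *Every $\beta$-GCP hierarchy contains each $S_g$, and also a two-element subset of $S_g$ of dissimilarity less than $T_g$.*

*The adversary.* The adversary assigns labels gradually, in phases $g=1,\dots,r$ of $n/3$ queries each. At the start of phase $g$, the groups before $S_g$ are fully labelled, and clusters contained in their union are called *old*. The adversary then labels $p_1,p_2\in S_g$.

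During the phase, the current clusters are the old clusters, a cluster $X=\{p_1,\dots,p_{k-1}\}\subset S_g$, the singleton $\{p_k\}$, and unlabelled singletons. An unlabelled element that is queried is reserved for a group later than $S_g$. Each query is answered by the nearest other labelled cluster. The answer does not depend on the labels still to be assigned, and it is valid:

- An old cluster has the same dissimilarity to all clusters that are not old, and $X$ is one of these.
- A queried unlabelled element has dissimilarity $RT_g$ to $X$, and at least $RT_g$ to every other unlabelled element.
- The dissimilarity of $X$ or $\{p_k\}$ to any unlabelled element is at least $D(X,\{p_k\})/\alpha$, by the construction in Theorem 3.5(b).

A join of two old clusters needs no response. If $X$ and $\{p_k\}$ are joined and $k<s-1$, the adversary labels $p_{k+1}$. If they are joined and $k=s-1$, then the only two-element subsets of $S_g$ that can occur in the output are $\{p_1,p_2\}$ and $\{p_s,z\}$. Both have dissimilarity $T_g$, contradicting $(*)$.

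After any other join, the adversary puts the unlabelled elements involved, if any, into distinct later groups. The join then unites a proper subset of some group with a cluster disjoint from that group, again contradicting $(*)$.

At the end of the phase, or as soon as $(*)$ is contradicted, the adversary labels the rest of $S_g$. Suitable elements always exist: at least $2n/3+s+1$ elements were unlabelled when the phase began, and at most $n/3+2$ are reserved for later groups. Hence a correct algorithm cannot finish before all $r$ phases have ended. $\square$

Fix $\alpha>1$ and consider UPGMA. If a query algorithm makes at most $cn$ queries, choose $r>3c$. Theorem 5.1 and (1) show that its ratio is $\Omega(n^{1-1/\alpha})$ for infinitely many $n$. Fixing $s$ instead shows that a constant ratio requires $\Omega(n^2)$ queries for infinitely many $n$. The latter inputs have an exponentially large range of dissimilarities. They do not exclude near-linear bounds for a polynomial range, such as the one in [2] for centroid linkage.

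To summarize, the equivalence theorem of [6] is the case $\alpha=1$ of Theorem 3.5, which applies to every convex and commutative formula and is exact for every commutative mean. For UPGMA, the chain of Section 2 has the best possible order of approximation among query algorithms with linearly many queries, and its output is an exact hierarchy of an input perturbed by the factor in Theorem 4.4. We have not determined the exact perturbation for WPGMA, and our results do not cover non-convex formulae such as Ward's.
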